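\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newcommand{\Pro}{\mathbb P}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\bth}{\bar{\theta}}
\newcommand{\tth}{\tilde{\theta}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Oracle inequalities with conditional moments\\ for ranking and $U$-processes with Lasso penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
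We study sparse estimation in pairwise ranking with a convex Lipschitz loss. Known oracle inequalities for the Lasso penalty are governed by second moments of the base functions. We prove an oracle inequality for the excess risk and the $l_1$ error whose leading term depends only on conditional moments. This can improve the rate by a power of the sample size, and the base functions need not be bounded. The estimator is a stabilized multistage version of the Lasso. We also show that the leading term is minimax optimal and that the ordinary Lasso does not satisfy the inequality.
\end{abstract}

\section{Introduction}
\label{intro}

Ranking rules are often built from a dictionary that is much larger than the sample, although only a few of its elements matter. The usual tool is then the Lasso penalty \citep{tib}. Ranking differs from classification in that $n$ objects provide about $n^2$ comparisons, and we ask how much a sparse estimator can gain from them.

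Let $Z=(X,Y)$, $Z'=(X',Y')$ and $Z_1,\ldots,Z_n$ be independent and identically distributed, with real responses. A ranking rule $f$ predicts that $y>y'$ when $f(x,x')>0$. For a loss $\phi$ we write $\phi_f(z,z')=\phi[\sign(y-y')f(x,x')]$ and
$$
Q(f)=\Ex\,\phi_f(Z,Z'),\qquad Q_n(f)=\frac{1}{n(n-1)}\sum_{i\neq j}\phi_f(Z_i,Z_j).
$$
Let $f^0$ minimize $Q$ over a family $\mathbf F$. Estimators are chosen among the rules $f_\theta=\sum_{k=1}^m\theta_k\psi_k\in\mathbf F$, where $\psi_1,\ldots,\psi_m$ are base functions and $\theta$ lies in a convex set $\Theta$. The excess risk is $\mE(\theta)=Q(f_\theta)-Q(f^0)$. The ordinary Lasso minimizes
\begin{equation}
\label{lasso}
Q_n(f_\theta)+\lambda|\theta|_1 .
\end{equation}

Our starting point is Theorem 1 of \citet{rej}. Under margin and compatibility conditions, and for base functions bounded by $\sqrt{n/\log m}$, it bounds the excess risk and the $l_1$ error of \eqref{lasso} in terms of
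\begin{equation}
\label{old}
\lambda_n\asymp L\max(C,1)\sqrt{\frac{\log m}{n}},\qquad C^2=\max_k\Ex\,\psi_k^2(X,X'),
\end{equation}
where $L$ is the Lipschitz constant of the loss. The same order is obtained by applying the theory for independent summands \citep{geer,bg} to $n/2$ disjoint pairs. That theory has since been extended to sharp inequalities, to the factor $\log(m/s)$ for $s$-sparse vectors, and to heavy-tailed designs \citep{acl,cll}, but it still makes no use of the remaining pairs.

On the other hand, the variance of a $U$-statistic is determined, to first order, by a conditional expectation of its kernel. \citet{clv} exploit this for unpenalized ranking. \citet{hrz} exploit it for the Lasso with a kernel-weighted quadratic loss and a sub-Gaussian design. \citet[Section 4]{rej} raises the possibility of replacing $C$ in \eqref{old} by a conditional version. He notes that a contraction principle for the Rademacher chaos is missing, and he expects the gain to be small. We are not aware of a later solution for general Lipschitz losses.

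In this paper we answer this question. Define
\begin{equation}
\label{kappa}
\kappa^2=\max_k\Ex\left[\Ex_{X'}\bar\psi_k(X,X')\right]^2,\qquad
\bar\psi_k(x,x')=\frac{|\psi_k(x,x')|+|\psi_k(x',x)|}{2},
\end{equation}
so that $\kappa\leq C$. Theorem \ref{main} gives an oracle inequality in which, for $m$ at least a power of $n$, the quantity \eqref{old} is replaced by
$$
L\kappa\sqrt{\frac{\log m}{n}}+LC\,\frac{\log m}{n}.
$$
Only second moments of the base functions are needed. If each base function compares only objects from the same group, the bound on the excess risk improves by a factor as large as $n/\log m$. Proposition \ref{lower} shows that the first term is optimal and that the second is optimal up to a logarithm. Our estimator is not the minimizer of \eqref{lasso}. Proposition \ref{fail} shows that some change is necessary, because the inequality is false for \eqref{lasso} under every choice of $\lambda$.

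We avoid the contraction principle by using algorithmic stability \citep{be,ssss}, which was applied to ranking by \citet{an}. The estimator also borrows proximal steps on blocks of data \citep{wws}, restarts with a decreasing $l_1$ penalty \citep{anw,ibjp}, entropic regularization on an $l_1$ ball \citep{kw}, a second-order correction in the spirit of \citet{hk}, and medians of $U$-statistics \citep{jl}. The main new ingredient is Lemma \ref{stab}, a coordinatewise stability bound in terms of conditional moments.

Section \ref{AandM} contains the assumptions, the estimator and the main theorem. Examples and lower bounds are in Section \ref{discussion}, and Section \ref{conclusions} lists what remains open. The main theorem is proved in Appendices \ref{stochar} and \ref{detar}.

\section{Assumptions and main result}
\label{AandM}

Throughout, $\Theta$ is compact and convex, with $l_1$ diameter at most $2^n$. A larger closed convex set can be intersected with the $l_1$ ball of radius $2^{n-1}$. The first three assumptions are those of \citet{rej}.

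{\bf Assumption 1.} The loss $\phi:\mathbb R\to[0,\infty)$ is convex and $L$-Lipschitz.

If the Lipschitz bound is known only along the family $\{f_\theta\}$, one can run the estimator with the loss $t\mapsto\inf_u\{\phi(u)+L|t-u|\}$. This changes none of the differences $\phi_{f_\theta}-\phi_{f_{\theta'}}$.

{\bf Assumption 2.} For a pseudonorm $\|\cdot\|$ and a convex function $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$, we have $\mE(\theta)\geq G(\|f_\theta-f^0\|)$ for all $\theta\in\Theta$.

We put $H(v)=\sup_{u\geq0}\{uv-G(u)\}$. For $S\subset\{1,\ldots,m\}$, let $S'$ be its complement and let $\theta_S$ be the vector $\theta$ with the coordinates outside $S$ set to zero.

\begin{definition}
A set $S$ satisfies the compatibility condition with a constant $A(S)>0$ if $A(S)|\theta_S|_1\leq\sqrt{|S|}\,\|f_\theta\|$ for all $\theta\in\mathbb R^m$ with $|\theta_{S'}|_1\leq3|\theta_S|_1$.
\end{definition}

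{\bf Assumption 3.} The oracle is taken from the set $\Theta_1$ of those $\theta\in\Theta$ whose support $S_\theta$ satisfies the compatibility condition.

{\bf Assumption 4.} The number $C$ in \eqref{old} is finite.

We now describe the estimator. Fix $\beta\in(0,1)$, put
$$
T=\left\lceil 8\log\frac{mn^2}{\beta}\right\rceil,
$$
and suppose that $n\geq12T$. The basic operation will be called a \emph{refit}. Its parameters are a centre $\bth\in\Theta$, a block size $b\geq2$ and numbers $\sigma,\lambda>0$. It uses $3Tb$ observations, divided into three parts of $T$ blocks each. For a block $I$ we denote by $Q_I$ the empirical risk computed from $I$. Let $a_k=L\bar\psi_k$ and
$$
h(x)=\max_{0\leq t\leq1}(tx-\sigma t^2),\qquad x\geq0 .
$$

\emph{Step 1 (clipping).} Let $B_k$ be the set of those $x$ for which the average of $\min\{a_k(x,X_i),b^2\sigma/4\}$ over the first part is at most $b\sigma/4$. Let $\tilde\psi_k$ and $\tilde a_k$ be $\psi_k$ and $a_k$ multiplied by
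$$
\ind\{a_k(x,x')\leq b^2\sigma/4,\ x\in B_k,\ x'\in B_k\},
$$
and put $\tilde f_\theta=f_{\bth}+\sum_k(\theta_k-\bth_k)\tilde\psi_k$.

\emph{Step 2 (stabilized Lasso).} This step is carried out for each $R\in\{2^{-n},2^{-n+1},\ldots,2^n\}$. For a probability vector $p$ on $\{\pm1,\ldots,\pm m\}$ put
$$
\theta(p)=\bth+R\,(p_k-p_{-k})_{k=1}^m,\qquad \mP=\{p:\theta(p)\in\Theta\}.
$$
Let $\pi^1\in\mP$ be uniform. For $t=1,\ldots,T$, take the $t$-th block $I$ of the second part and compute
$$
W_k=W_{-k}=\sum_{i\in I}h\bigg(\frac{2}{b(b-1)}\sum_{j\in I\setminus\{i\}}\tilde a_k(X_i,X_j)\bigg),
$$
\begin{equation}
\label{prox}
p^t=\arg\min_{p\in\mP}\left\{\frac{Q_I(\tilde f_{\theta(p)})+\lambda|\theta(p)|_1}{R}+\langle p,W\rangle+30\sigma\,\KL(p,\pi^t)\right\}
\end{equation}
and $\pi^{t+1}=(\pi^t+p^t)/2$. Here $\KL(p,\pi)=\sum_kp_k\log(p_k/\pi_k)$.

\emph{Step 3 (selection).} Among the $(2n+1)T$ vectors $\theta(p^t)$, return one that minimizes
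\begin{equation}
\label{select}
\mathop{\rm median}_I\,\big[Q_I(f_\theta)-Q_I(f_{\bth})\big]+\lambda|\theta|_1+2\sigma|\theta-\bth|_1,
\end{equation}
where $I$ runs over the blocks of the third part.

The estimator is a chain of refits. Choose $\gamma\in(0,\frac18]$ and positive numbers
\begin{equation}
\label{tuning}
\sigma\geq 7L\kappa\sqrt{\frac Tn}+34LC\,\frac Tn,\qquad \lambda=\frac{200\,\sigma}{\gamma}.
\end{equation}
Let $J$ be the largest integer with $6T2^J\leq n$, and let $\hth_J$ minimize $|\theta|_1$ over $\Theta$. For $j=J-1,\ldots,0$, let $\hth_j$ be the refit with centre $\hth_{j+1}$, block size $2^{J-j}$ and parameters $2^j\sigma$, $2^j\lambda$, computed from fresh observations. At most $n$ observations are used in total. We set $\hth=\hth_0$. All the problems \eqref{prox} are convex, and the procedure does not depend on $G$, $A(S)$ or the sparsity.

For $\delta\in(0,1)$, $\theta\in\Theta_1$ and $t>0$ define
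$$
\rho_\theta(t)=\min\left\{2\delta H\left(\frac{2t\sqrt{|S_\theta|}}{\delta A(S_\theta)}\right),\ 2t|\theta|_1\right\}.
$$

\begin{theorem}
\label{main}
Let Assumptions 1--4 and \eqref{tuning} hold. With probability at least $1-\beta$, for all $\theta\in\Theta_1$ and $\delta\in(0,1)$,
\begin{equation}
\label{main1}
(1-\delta)\mE(\hth)+\frac\lambda2|\hth-\theta|_1\leq\frac{1+\delta}{1-\gamma}\,\mE(\theta)+\sum_{j=0}^\infty\gamma^j\rho_\theta(2^j\lambda)+\lambda2^{-n}.
\end{equation}
In particular, if $H(2v)\leq H(v)/(2\gamma)$ for all $v\geq0$, then
\begin{equation}
\label{main2}
(1-\delta)\mE(\hth)+\frac\lambda2|\hth-\theta|_1\leq\frac{1+\delta}{1-\gamma}\,\mE(\theta)+4\delta H\left(\frac{2\lambda\sqrt{|S_\theta|}}{\delta A(S_\theta)}\right)+\lambda2^{-n}.
\end{equation}
\end{theorem}

The condition for \eqref{main2} holds whenever $G(u)$ is proportional to $u^{2/\alpha}$ with $\alpha\in(0,1]$, which covers all the examples of \citet{rej}. For fixed $\gamma,\delta$ and equality in \eqref{tuning}, the estimation term is then of order
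\begin{equation}
\label{rate}
\left[\frac{L^2|S_\theta|}{A^2(S_\theta)}\left(\frac{\kappa^2T}{n}+\frac{C^2T^2}{n^2}\right)\right]^{\frac1{2-\alpha}}.
\end{equation}
In all comparisons below we take $\beta=m^{-2}$ and $m$ at least a fixed power of $n$, so that $T\asymp\log m$. The bound of \citet{rej} has $\max(C^2,1)\,T/n$ in place of the inner bracket. Hence \eqref{rate} is never of larger order, and it holds for unbounded base functions.

A gain is also available for an arbitrary $G$, without the series in \eqref{main1}. Under the assumptions of \citet{rej}, let $\bth$ be the ordinary Lasso computed from half of the sample. Let $\theta^*$ be his oracle, with support $S_*$, and let
$$
\varepsilon^*=(1+4\delta)\mE(\theta^*)+8\delta H\left(\frac{\lambda_n\sqrt{|S_*|}}{\delta A(S_*)}\right)
$$
be his error bound. His Appendix B shows that $|\bth-\theta^*|_1\leq16\varepsilon^*/\lambda_n$ with probability at least $1-3/m^2$. Let $\tth$ be a single refit of $\bth$ on the other half, with $b=2^J$ and $\lambda=200\sigma$. If $2\lambda\leq\lambda_n$, then Theorem \ref{refit} and Lemma \ref{det} below, together with convexity of $H$, give
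$$
(1-\delta)\mE(\tth)+\frac\lambda2|\tth-\theta^*|_1\leq(1+\delta)\mE(\theta^*)+17\,\frac{\lambda}{\lambda_n}\,\varepsilon^*+\lambda2^{-n}
$$
with probability at least $1-3/m^2-\beta$.

\section{Discussion on assumptions and optimality}
\label{discussion}

In this section the pseudonorm is $\|f\|_2=\sqrt{\Ex f^2(X,X')}$, and $c_1,c_2,\ldots$ are positive universal constants. Here and in Appendix \ref{stochar} we use Chernoff's bounds: if $V$ is a sum of independent variables with values in $[0,1]$, then
\begin{equation}
\label{chernoff}
\Pro(V\leq\Ex V/2)\leq e^{-\Ex V/8},\qquad \Pro(V\geq2y)\leq e^{-y/3}\quad\text{for }y\geq\Ex V .
\end{equation}

\subsection{On Assumption 4}

Condition \eqref{tuning} requires upper bounds on $\kappa$ and $C$. If $|\psi_k|\leq K$ for all $k$, such bounds can be obtained from the data. Set aside $N\asymp n$ disjoint triples of observations. Let $\hat\kappa^2$ be the maximum over $k$ of the average of $\bar\psi_k(X_1,X_2)\bar\psi_k(X_1,X_3)$ over these triples, and put $\eta=K^2T/N$. By \eqref{chernoff}, with probability at least $1-\beta$,
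$$
\kappa^2\leq2\hat\kappa^2+\eta\leq4\kappa^2+5\eta .
$$
So we may use $\sqrt{2\hat\kappa^2+\eta}$ and $K$ in place of $\kappa$ and $C$. For $K=\sqrt{n/\log m}$ this gives a data-driven $\lambda$ of order $L\max(\kappa,1)\sqrt{\log m/n}$, which is exactly \eqref{old} with $\kappa$ in place of $C$.

\subsection{On the rate}

For linear rules, $\psi_k(x,x')=x_k-x_k'$, we have $\kappa^2\geq C^2/2$, so the rate does not change. The situation is different for base functions that compare only similar objects, such as documents on the same topic.

Let $X=(w,\xi)$, where $w\in\{1,\ldots,D\}^m$ has uniform marginals and $\xi$ is independent of $w$ and uniform on $\{-1,1\}^m$. Take
\begin{equation}
\label{groups}
\psi_k(x,x')=\ind\{w_k=w_k'\}(\xi_k-\xi_k').
\end{equation}
Then $\kappa=1/D$ and $\|f_\theta\|_2^2=2|\theta|_2^2/D$, so $C^2=2/D$ and we can take $A^2(S)=2/D$. For a quadratic $G$ and an $s$-sparse oracle, \eqref{old} gives an estimation term of order $s\log m/n$, even if $\max(C,1)$ is replaced by $C$. Formula \eqref{rate} gives
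\begin{equation}
\label{grouprate}
\frac{s\log m}{nD}+\frac{s\log^2m}{n^2},
\end{equation}
which is smaller by a factor of order $\min(D,n/\log m)$.

For the lower bound we specialize this example. Let all coordinates of $w$ be equal, and write $w$ for their common value. Let $\phi(t)=\log(1+e^{-t})$, let $\Theta$ be the Euclidean unit ball, and let $\mathbf F=\{f_\theta:\theta\in\Theta\}$. For $\theta_0\in\Theta$ and $o\in\{1,\ldots,D\}^D$ consider the model
\begin{equation}
\label{model}
Y=o_w+\zeta,\qquad \zeta\in\{0,1\},\qquad \Pro(\zeta=1|X)=\big(1+e^{-\langle\theta_0,\xi\rangle}\big)^{-1}.
\end{equation}

\begin{proposition}
\label{lower}
In every model \eqref{model} we have $f^0=f_{\theta_0}$, and Assumption 2 holds with $G(u)=c_1u^2$. Let $m$ exceed a universal constant, $1\leq s\leq\sqrt m$ and $s\log m\leq\min(n,n^2/D)$. Then for every estimator $\tth\in\Theta$ there is a model \eqref{model} with an $s$-sparse $\theta_0$ in which, with probability at least $1/2$,
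$$
\mE(\tth)\geq c_2\left(\frac{s\log m}{nD}+\frac{s\log m}{n^2}\right).
$$
\end{proposition}

Thus, in this range, \eqref{grouprate} is minimax optimal for $D\leq n/\log m$, and it is within a factor $\log m$ of optimal for larger $D$.

\begin{proof}
Put $V=\xi-\xi'$. Given $X,X'$ with $w=w'$, and given $\zeta\neq\zeta'$, the log-odds of $Y>Y'$ equal $\langle\theta_0,V\rangle$. Hence $\theta_0$ minimizes the logistic risk. The second derivative of the risk at $\theta\in\Theta$ in a unit direction $u$ is
$$
D^{-1}\,\Ex\left[\ind\{\zeta\neq\zeta'\}\,\phi''(\langle\theta,V\rangle)\langle u,V\rangle^2\right].
$$
With probability at least $1-4/49$, the numbers $|\langle\theta,V\rangle|$, $|\langle\theta_0,\xi\rangle|$ and $|\langle\theta_0,\xi'\rangle|$ are all at most $7$. We have $\Ex\langle u,V\rangle^2=2$ and $\Ex\langle u,V\rangle^4\leq12$, so by the Cauchy--Schwarz inequality this event contributes at least $1$ to $\Ex\langle u,V\rangle^2$. On this event $\phi''$ and $\Pro(\zeta\neq\zeta'|\xi,\xi')$ are bounded below. The second derivative is therefore at least $c_3/D$, which gives Assumption 2.

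Now draw $o$ uniformly and let $P_{\theta_0}$ be the resulting law of the sample. Given all $X_i$, different groups are independent. The divergence of the conditional law of $\zeta_i$ from a fair coin is some $K_i\leq\langle\theta_0,\xi_i\rangle^2/4$. By data processing, a group contributes to $\KL(P_{\theta_0},P_0)$ at most the sum of its $K_i$. A group with a single element contributes $K_i/D$, because only the probabilities of $Y_i=1$ and $Y_i=D+1$ depend on $\theta_0$. An object shares its group with probability at most $(n-1)/D$. Hence
$$
\KL(P_{\theta_0},P_0)\leq N|\theta_0|_2^2/4,\qquad N=\min(n,n^2/D).
$$

By \citet[Lemma 4.10]{mas}, for $m\geq4s$ there are at least $(m/s)^{s/5}\geq m^{s/10}$ subsets of size $s$ whose pairwise symmetric differences have more than $s/2$ elements. Let $\theta_0$ run over their indicator vectors multiplied by $\sqrt{\log m/(10N)}$. These vectors lie in $\Theta$, and the divergences are at most $s\log m/40$. By Fano's inequality, for one of them and some $o$ we have $|\tth-\theta_0|_2^2\geq s\log m/(80N)$ with probability at least $1/2$. It remains to use $\mE(\tth)\geq2c_1|\tth-\theta_0|_2^2/D$.
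\end{proof}

\subsection{On the ordinary Lasso}

The next construction combines local decoding of the Hadamard code, as in \citet{cgks}, with the idea of a minimizer that memorizes the sample \citep{ssss,fel}.

\begin{proposition}
\label{fail}
For infinitely many $n$ there is a model with the hinge loss, $n\leq m\leq n^3$, $|\psi_k|\leq\sqrt{n/\log m}$, $\kappa\leq3$ and a quadratic $G$ that has the following properties. The right-hand side of \eqref{main2}, with equality in \eqref{tuning}, is $O(\sqrt{\log n/n})$ for a $1$-sparse $\theta$. However, with probability tending to one, every minimizer of \eqref{lasso}, for every $\lambda$, has excess risk at least $c_4\log n/\sqrt n$.
\end{proposition}

\begin{proof}
For a large integer $d$ put $D=2^d$, $n=D^3$, $M=\lceil2n/d\rceil$ and $\epsilon=\sqrt{\log n/n}$. By \citet{gh}, with positive probability the symmetric convex hull of $M^2$ random vertices of $\{-1,1\}^M$ contains $c_5\{z:|z|_\infty\leq1,\ |z|_2\leq\sqrt{\log M}\}$. So there is a set $\mathcal U\subset\{-1,1\}^M$ with $M<|\mathcal U|\leq2M^2$ whose convex hull contains $[-\eta,\eta]^M$, where $\eta\asymp\log n/\sqrt n$.

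Let $X=(Y,l,e,v,\tau)$ have independent uniform coordinates: $Y\in\{0,1\}$, $l\in\{1,\ldots,M\}$, a standard basis vector $e$ of $\mathbb F_2^d$, a vector $v\in\mathbb F_2^d$ and a sign $\tau$. The base functions are $\psi_0$ and $\psi_{q,u}$ for $q\in\mathbb F_2^d$ and $u\in\mathcal U$:
$$
\begin{array}{c|c|c}
 &\psi_0&\psi_{q,u}\\ \hline
y>y'&1&1+D\tau'u_l\,\ind\{q\in\{v+v',\,v+v'+e\}\}\\
y<y'&-1+2\epsilon&-1+2\epsilon+\omega2^{-|q|}\sum_iu_i\\
y=y'&D\,\ind\{v=v'\}&0
\end{array}
$$
Here $|q|$ is the number of ones in $q$, and $\omega\in(0,\epsilon/M]$ is chosen below. Put $z_l(q)=D\sum_u\theta_{q,u}u_l$. Let $\Theta$ consist of the probability vectors with $|z_l(q)|\leq\eta$ for all $l,q$. Giving mass $1/D$ to each $q$ shows that every array $z$ with entries in $[-\eta,\eta]$ is attained. The loss equals
$$
\max\{0,-\tau'[z_l(v+v')+z_l(v+v'+e)]\}\quad\text{if }y>y',
$$
and it equals $2\epsilon+\omega\Lambda(\theta)\geq\epsilon$ if $y<y'$, where $\Lambda(\theta)=D^{-1}\sum_{l,q}2^{-|q|}z_l(q)$.

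Let $\mathbf F$ consist of all rules and take $f^0=\sign(y-y')$. We have $\kappa\leq3$ and $C^2\leq5D$, so $\lambda=O(\epsilon)$ in \eqref{tuning}. On $\Theta$ we have $\mE(\theta)\geq\epsilon/4$ and $\|f_\theta-f^0\|_2^2\leq9D$. Thus Assumption 2 holds with $G(t)=\epsilon t^2/(36D)$ and $H(t)=9Dt^2/\epsilon$. The last row of the table shows that the set $\{0\}$ satisfies the compatibility condition with $A^2=D/2$. The rule $\psi_0$ has excess risk $\epsilon/2$, so for this oracle the right-hand side of \eqref{main2} is $O(\epsilon)$.

The penalty in \eqref{lasso} is constant on $\Theta$. With probability tending to one, some object has $Y=1$ and every value of $(v,\tau)$ occurs among the objects with $Y=0$. Call $(l,e)$ \emph{seen} if it occurs with $Y=1$. Up to an additive constant and a positive factor, $Q_n=\Gamma+\omega\Lambda$. Here $\Gamma\geq0$ is convex, piecewise linear and does not depend on $\omega$. It vanishes exactly when $z_l(q)+z_l(q+e)=0$ for all $q$ and all seen $(l,e)$.

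On the polytope $\Theta$ such a function is at least a positive multiple of the distance to its zero set. Hence, for small $\omega$, every minimizer of $Q_n$ minimizes $\Lambda$ on $\{\Gamma=0\}$. There are finitely many possible samples, so one $\omega$ serves for all of them.

Let $E_l$ be the set of coordinates seen together with $l$. Write $q=q_0+r$, where $q_0$ vanishes on $E_l$ and $r$ vanishes outside $E_l$. On $\{\Gamma=0\}$ we have $z_l(q)=(-1)^{|r|}z_l(q_0)$, and therefore
$$
\Lambda=D^{-1}\sum_{l,q_0}2^{-|q_0|-|E_l|}z_l(q_0).
$$
So every minimizer has $z_l(q_0)=-\eta$ for all $l,q_0$. At least half of the pairs $(l,e)$ are unseen, and for them $|z_l(q)+z_l(q+e)|=2\eta$ for all $q$. The excess risk is thus at least $\frac14\cdot\frac12\cdot\frac12\cdot2\eta=\eta/8$.
\end{proof}

\section{Conclusions}
\label{conclusions}

Conditional moments can replace second moments in the leading term of the sparse oracle inequality for ranking, provided that the Lasso is stabilized. The proof uses only convexity and the Lipschitz property. It therefore applies to any loss $\tilde\phi[f(x,x'),y,y']$ that has these properties in its first argument.

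Several points remain open. The second term of \eqref{grouprate} exceeds the lower bound by a factor $\log m$. The number $T$ contains $\log n$, which is a loss when $m$ is smaller than every power of $n$, and we have not tried to obtain $\log(m/s)$ or good constants. Finally, $\hth$ is close to the oracle in $l_1$ but need not have zero coordinates, so variable selection would require thresholding.

\section*{Appendix}

The proof of Theorem \ref{main} has a stochastic part, which concerns a single refit, and a deterministic part, which links the refits.

\appendix

\section{Stochastic arguments}
\label{stochar}

Only Assumptions 1 and 4 are used here. For $b\geq1$ put
$$
\nu(b)=2L\sqrt{\frac{\kappa^2}{b}+\frac{2C^2}{b^2}}.
$$

\begin{theorem}
\label{refit}
Let $\tth$ be the result of a refit with a nonrandom centre $\bth$ and with $\sigma\geq\nu(b)$. With probability at least $1-3Tb\beta/n$, for all $u\in\Theta$,
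$$
Q(f_{\tth})+\lambda|\tth|_1\leq Q(f_u)+\lambda|u|_1+200\,\sigma\left(|u-\bth|_1+2^{-n}\right).
$$
\end{theorem}

We first analyse one block $Z_1,\ldots,Z_b$ in an abstract setting. Let $\mP$ be a compact convex set of probability vectors that contains the uniform one, and let $\pi$ be a probability vector with positive coordinates. Let $g_p(z,z')$, $p\in\mP$, be symmetric square integrable kernels that are convex in $p$ and satisfy
$$
|g_p-g_q|\leq\sum_ka_k|p_k-q_k|,
$$
where the $a_k$ are symmetric and nonnegative. Put $\mu_k(z)=\Ex a_k(z,Z')$ and assume that for all $k$
\begin{equation}
\label{cond}
\frac4b\left(\Ex\mu_k^2+\frac{\Ex a_k^2}{b-1}\right)\leq\sigma^2,\qquad \sup_z\mu_k(z)\leq\frac{b\sigma}2 .
\end{equation}
Write $Pg=\Ex g(Z,Z')$, and let $Ug$ be the $U$-statistic of the block. Define
$$
\alpha^k_{ij}=\frac{2a_k(Z_i,Z_j)}{b(b-1)},\qquad d^k_i=\sum_{j\neq i}\alpha^k_{ij},\qquad W_k=\sum_ih(d_i^k).
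$$
The function $h$ is nondecreasing and $1$-Lipschitz, and $0\leq h(x)\leq\min\{x,x^2/(4\sigma)\}$. By expanding the square and using the first part of \eqref{cond}, we get
\begin{equation}
\label{dW}
b\,\Ex(d_1^k)^2\leq\sigma^2,\qquad \Ex W_k\leq\sigma/4 .
\end{equation}
Hoeffding's variance formula gives $\Var\,Ug\leq\frac4b\Ex[\Ex_{Z'}g(Z,Z')]^2+\frac2{b(b-1)}Pg^2$ for a symmetric kernel $g$. Together with Jensen's inequality and the first part of \eqref{cond}, this yields
\begin{equation}
\label{var}
\Var\,Ug\leq\sigma^2|t|_1^2\qquad\text{whenever }|g|\leq\sum_k|t_k|a_k .
\end{equation}

For a nonrandom convex Lipschitz function $r$ put
$$
\Psi(p)=Ug_p+r(p)+\langle p,W\rangle+30\sigma\KL(p,\pi).
$$
The minimizer $\hat p$ of $\Psi$ over $\mP$ is unique. Its coordinates are positive, because $x\log x$ has slope $-\infty$ at zero. The first-order condition gives
\begin{equation}
\label{three}
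\Psi(q)\geq\Psi(\hat p)+30\sigma\KL(q,\hat p),\qquad q\in\mP .
\end{equation}

\begin{lemma}
\label{stab}
Under \eqref{cond} we have $\Ex\left[Pg_{\hat p}-Ug_{\hat p}-\langle\hat p,W\rangle\right]\leq\frac32\sigma$.
\end{lemma}

\begin{proof}
Let $p^{(i)}$ be the minimizer obtained after $Z_1,\ldots,Z_i$ are replaced by independent copies $Z_1',\ldots,Z_i'$. Thus $p^{(0)}=\hat p$, and $p^{(i)}$ does not depend on $Z_1,\ldots,Z_i$. Put
$$
\Delta^{(i)}_k=\frac{(p_k^{(i-1)}-p_k^{(i)})^2}{p_k^{(i-1)}+p_k^{(i)}} .
$$
The laws of $p^{(i)}$ and $\Delta^{(i)}$ do not depend on $i$. We use two elementary inequalities:
\begin{align}
p_k^{(i-1)}&\leq2p_k^{(i)}+2\Delta_k^{(i)},\label{e1}\\
x\,|p_k^{(i-1)}-p_k^{(i)}|&\leq(p_k^{(i-1)}+p_k^{(i)})\,h(x)+\sigma\Delta_k^{(i)},\qquad x\geq0.\label{e2}
\end{align}
The first follows from $(\sqrt y-\sqrt{y'})^2\leq(y-y')^2/(y+y')$. The second follows by taking $t=|y-y'|/(y+y')$ in the definition of $h$. Consider the finite numbers
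\begin{align*}
\mI&=b\,\Ex\sum_kd_1^k\,|p_k^{(0)}-p_k^{(1)}|,&\mD&=b\sigma\,\Ex\sum_k\Delta_k^{(1)},\\
\mV&=b\,\Ex\sum_kp_k^{(1)}h(d_1^k),&\mW&=b\,\Ex\sum_kp_k^{(0)}h(d_1^k).
\end{align*}
By exchangeability $\mW=\Ex\langle\hat p,W\rangle$, and by \eqref{e2}
\begin{equation}
\label{s0}
\mI\leq\mW+\mV+\mD .
\end{equation}

\emph{Bound on $\mD$.} Let primes denote quantities computed with $Z_1'$ in place of $Z_1$. Deleting all pairs that contain the first observation decreases $W_k$ by at most $h(d_1^k)+\sum_j\alpha_{1j}^k\leq2d_1^k$. Hence $|W_k-W_k'|\leq2(d_1^k+d_1'^k)$. We add the inequalities \eqref{three} for $\Psi$ and $\Psi'$ and use $(y-y')\log(y/y')\geq2(y-y')^2/(y+y')$. This gives
\begin{align*}
60\sigma\sum_k\Delta_k^{(1)}&\leq(\Psi-\Psi')(p^{(1)})-(\Psi-\Psi')(p^{(0)})\\
&\leq3\sum_k(d_1^k+d_1'^k)\,|p_k^{(0)}-p_k^{(1)}| .
\end{align*}
Taking expectations and using the symmetry between $Z_1$ and $Z_1'$, we obtain
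\begin{equation}
\label{s1}
\mD\leq\mI/10 .
\end{equation}

\emph{Bound on $\mV$.} We have $h(d_1^k)\leq\sum_{j\geq2}\alpha_{1j}^k\min\{1,d_1^k/(4\sigma)\}$. Symmetry in $j$ and \eqref{e1} give
\begin{equation}
\label{Vsplit}
\mV\leq b(b-1)\sum_k\Ex\left[2\Delta_k^{(2)}\alpha_{12}^k+\frac1{2\sigma}\,p_k^{(2)}\alpha_{12}^kd_1^k\right].
\end{equation}
By \eqref{cond}, the integral of $\alpha^k_{ij}$ over either of its arguments is at most $\sigma/(b-1)$. Since $\Delta^{(2)}$ does not depend on $Z_1$, the first terms in \eqref{Vsplit} contribute at most $2\mD$. For the second terms we write
$$
\Ex\,p_k^{(2)}\alpha_{12}^kd_1^k=\Ex\hat p_k\;\Ex(\alpha_{12}^k)^2+(b-2)\,\Ex\,p_k^{(2)}\alpha_{12}^k\alpha_{13}^k,
$$
where the last term is absent if $b=2$. Otherwise we apply \eqref{e1} with $i=3$. The vector $\Delta^{(3)}$ does not depend on $Z_1,Z_2$. Integrating first over $Z_2$ and then over $Z_1$, we get
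$$
\Ex\,p_k^{(2)}\alpha_{12}^k\alpha_{13}^k\leq2\,\Ex\hat p_k\;\Ex\alpha_{12}^k\alpha_{13}^k+\frac{2\sigma^2}{(b-1)^2}\Ex\Delta_k^{(3)} .
$$
Consequently
$$
(b-1)\,\Ex\,p_k^{(2)}\alpha_{12}^kd_1^k\leq2\,\Ex\hat p_k\;\Ex(d_1^k)^2+2\sigma^2\Ex\Delta_k^{(1)}.
$$
By \eqref{dW}, the second terms in \eqref{Vsplit} contribute at most $\sigma+\mD$. So $\mV\leq\sigma+3\mD$. Now \eqref{s0} and \eqref{s1} give $\mI\leq\mW+\sigma+\frac25\mI$, that is,
\begin{equation}
\label{s2}
\mI\leq\tfrac53(\mW+\sigma).
\end{equation}

\emph{Conclusion.} Since $p^{(2)}$ is independent of $(Z_1,Z_2)$,
$$
\Ex[Pg_{\hat p}-Ug_{\hat p}]=\Ex(g_{p^{(1)}}-g_{p^{(0)}})(Z_1,Z_2)+\Ex(g_{p^{(2)}}-g_{p^{(1)}})(Z_1,Z_2).
$$
By symmetry in $Z_2,\ldots,Z_b$, the first term is at most $\mI/2$. In the second term we integrate over $Z_1$ and put $x_k=2\mu_k(Z_2)/b$. Then $x_k\leq\sigma$ and $b\,\Ex x_k^2\leq\sigma^2$. By \eqref{e2} and \eqref{e1}, this term is at most
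$$
\frac b2\,\Ex\sum_kx_k|p_k^{(1)}-p_k^{(2)}|\leq\frac b2\,\Ex\sum_k\left[\frac{3p_k^{(2)}x_k^2}{4\sigma}+\frac{3\sigma}2\Delta_k^{(2)}\right]\leq\frac38\sigma+\frac34\mD .
$$
By \eqref{s1} and \eqref{s2}, the sum of the two terms is at most
$$
\tfrac{23}{40}\,\mI+\tfrac38\sigma\leq\tfrac{23}{24}(\mW+\sigma)+\tfrac38\sigma\leq\mW+\tfrac32\sigma .
$$
\end{proof}

\begin{lemma}
\label{block}
Assume \eqref{cond} and put $\Phi(p)=Pg_p+r(p)$. For each fixed $q\in\mP$, with probability at least $3/4$,
$$
\Phi(\hat p)-\Phi(q)\leq16\sigma+30\sigma\sum_kq_k\log\frac{\hat p_k}{\pi_k}.
$$
\end{lemma}

\begin{proof}
Put $\chi(p)=Pg_p-Ug_p-\langle p,W\rangle$. By \eqref{three} and $\KL(\hat p,\pi)\geq0$,
$$
\Phi(\hat p)-\Phi(q)\leq\chi(\hat p)-\chi(q)+30\sigma\sum_kq_k\log\frac{\hat p_k}{\pi_k}.
$$
Let $p^\circ$ be the nonrandom minimizer of $\Phi+30\sigma\KL(\cdot,\pi)=\Psi+\chi$. As $\hat p$ minimizes $\Psi$, we have $\chi(\hat p)\geq\chi(p^\circ)$. Moreover,
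$$
\chi(\hat p)-\chi(q)\leq[\chi(\hat p)-\chi(p^\circ)]+|(P-U)(g_{p^\circ}-g_q)|+\langle q,W\rangle .
$$
The three terms on the right are nonnegative. By Lemma \ref{stab}, \eqref{dW} and \eqref{var}, their means are at most $\frac74\sigma$, $2\sigma$ and $\frac14\sigma$. Markov's inequality finishes the proof.
\end{proof}

We also need the following case of the Hoeffding--Azuma inequality, which we call the majority bound. If each of $T$ successive events has conditional probability at most $1/4$ given the past, then fewer than $T/2$ of them occur with probability at least $1-e^{-T/8}$.

\begin{proof}[Proof of Theorem \ref{refit}]
Put $F(\theta)=Q(f_\theta)+\lambda|\theta|_1$. It suffices to treat one nonrandom $u$, namely a minimizer of $F(u)+200\sigma|u-\bth|_1$ over $\Theta$. Let $R$ be the smallest radius in Step 2 with $R\geq|u-\bth|_1$. Then $R\leq2|u-\bth|_1+2^{-n}$, and $u=\theta(q)$ for some $q\in\mP$. From now on $a_k=L\bar\psi_k$ and $\mu_k(x)=\Ex a_k(x,X')$. The first part of \eqref{cond} holds because $\sigma\geq\nu(b)$.

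\emph{Step 1.} Let $\mu_k^\circ(x)=\Ex\min\{a_k(x,X'),b^2\sigma/4\}$ and
$$
B_k^*=\{\mu_k^\circ\leq b\sigma/8\}\cup\big(B_k\cap\{\mu_k^\circ\leq b\sigma/2\}\big).
$$
Fix $x$, and let $V$ be the sum of $\min\{4a_k(x,X_i)/(b^2\sigma),1\}$ over the first part. Then $x\in B_k$ exactly when $V\leq T$. The sets $B_k$ and $B_k^*$ disagree at $x$ only if either $\Ex V\leq T/2$ and $V>T$, or $\Ex V>2T$ and $V\leq T$. By \eqref{chernoff} this has probability at most $e^{-T/8}$.

Hence, outside an event of probability at most $mTb\,e^{-T/8}$, replacing all $B_k$ by $B_k^*$ changes nothing in Step 2. We analyse Step 2 with this replacement, conditionally on the first part.

Now $\Ex\tilde a_k(x,X')\leq b\sigma/2$ for all $x$, so the functions $\tilde a_k\leq a_k$ satisfy both parts of \eqref{cond}. Outside $B_k^*$ we have $\mu_k>b\sigma/8$. Therefore
\begin{align*}
\Ex(a_k-\tilde a_k)&\leq\Ex\,a_k\ind\{a_k>b^2\sigma/4\}+2\,\Ex\,\mu_k\ind\{\mu_k>b\sigma/8\}\\
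&\leq\frac{4L^2C^2}{b^2\sigma}+\frac{16L^2\kappa^2}{b\sigma}\leq4\sigma .
\end{align*}
Since $|\theta(p)-\bth|_1\leq R$, it follows that
\begin{equation}
\label{bias}
|Q(\tilde f_{\theta(p)})-Q(f_{\theta(p)})|\leq4\sigma R,\qquad p\in\mP .
\end{equation}

\emph{Step 2.} In each round, conditionally on the past, we apply Lemma \ref{block} with $\pi=\pi^t$, the envelopes $\tilde a_{|k|}$, $r(p)=\lambda|\theta(p)|_1/R$ and
$$
g_p(z,z')=\frac{\phi_{\tilde f_{\theta(p)}}(z,z')+\phi_{\tilde f_{\theta(p)}}(z',z)}{2R}.
$$
Put $\ell_t=\sum_kq_k\log(1+p_k^t/\pi_k^t)\geq0$. By the majority bound, with probability at least $1-e^{-T/8}$, more than half of the rounds satisfy
$$
\Phi(p^t)-\Phi(q)\leq16\sigma+30\sigma\ell_t .
$$
Since $1+p_k^t/\pi_k^t=2\pi_k^{t+1}/\pi_k^t$, we always have
$$
\sum_{t=1}^T\ell_t\leq T\log2+\log(2m)\leq T .
$$
So $\ell_t\leq2$ in more than half of the rounds, and some round has $\Phi(p^t)-\Phi(q)\leq76\sigma$. By \eqref{bias}, in this round
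\begin{equation}
\label{good}
F(\theta(p^t))\leq F(u)+84\sigma R .
\end{equation}

\emph{Step 3.} Condition on the first two parts and fix a candidate $\theta$. By \eqref{var} and Chebyshev's inequality, $Q_I(f_\theta)-Q_I(f_{\bth})$ differs from its mean by more than $2\sigma|\theta-\bth|_1$ with probability at most $1/4$. By the majority bound, outside an event of probability at most $(2n+1)Te^{-T/8}$, the median has this accuracy for every candidate. The criterion \eqref{select} then lies between $F(\theta)-Q(f_{\bth})$ and $F(\theta)-Q(f_{\bth})+4\sigma|\theta-\bth|_1$. Together with \eqref{good} this gives
$$
F(\tth)\leq F(u)+88\sigma R\leq F(u)+200\sigma\left(|u-\bth|_1+2^{-n}\right).
$$
The exceptional events have total probability at most
$$
[mTb+1+(2n+1)T]\,e^{-T/8}\leq3mn\,Tb\,e^{-T/8}\leq3Tb\beta/n .
$$
\end{proof}

\section{Deterministic arguments}
\label{detar}

The next lemma is the usual argument for the Lasso \citep{geer,bg}, applied to the penalized theoretical risk.

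\begin{lemma}
\label{det}
Let $\theta\in\Theta_1$, $u\in\Theta$ and $t>0$. If $Q(f_u)+t|u|_1\leq Q(f_\theta)+t|\theta|_1+\eta$, then
$$
(1-\delta)\mE(u)+\frac t2|u-\theta|_1\leq(1+\delta)\mE(\theta)+\rho_\theta(t)+\eta .
$$
\end{lemma}

\begin{proof}
Put $S=S_\theta$ and $N=|\theta|_1-|u|_1+\frac12|u-\theta|_1$. The hypothesis reads
$$
\mE(u)+\frac t2|u-\theta|_1\leq\mE(\theta)+tN+\eta ,
$$
so we may assume that $N>0$. We have $N\leq2|\theta|_1$, which gives the second term of the minimum in $\rho_\theta$. We also have
$$
0<N\leq\tfrac32|(u-\theta)_S|_1-\tfrac12|(u-\theta)_{S'}|_1 ,
$$
so the compatibility condition applies to $u-\theta$. With $v=2t\sqrt{|S|}/(\delta A(S))$, the definition of $H$ and Assumption 2 give
$$
tN\leq\delta v\left(\|f_u-f^0\|+\|f_\theta-f^0\|\right)\leq2\delta H(v)+\delta\mE(u)+\delta\mE(\theta),
$$
which gives the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
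Since $2^J>n/(12T)$, condition \eqref{tuning} implies $\sigma\geq\nu(2^J)$. As $\nu(b)\leq2\nu(2b)$, we get $2^j\sigma\geq\nu(2^{J-j})$ for $0\leq j\leq J$. We apply Theorem \ref{refit} to each refit, conditionally on the earlier ones. The refits use at most $n$ observations, so all the conclusions hold together with probability at least $1-\beta$. We work on this event.

Fix $\theta\in\Theta_1$ and $\delta\in(0,1)$, and put
$$
e_j=(1-\delta)\mE(\hth_j)+2^{j-1}\lambda|\hth_j-\theta|_1,\qquad
\varepsilon_j=(1+\delta)\mE(\theta)+\rho_\theta(2^j\lambda).
$$
For $j<J$, Lemma \ref{det} applies with $u=\hth_j$, $t=2^j\lambda$ and $\eta=\gamma2^j\lambda(|\hth_{j+1}-\theta|_1+2^{-n})$. Thus
\begin{equation}
\label{rec}
e_j\leq\varepsilon_j+\gamma e_{j+1}+\gamma2^j\lambda2^{-n}.
\end{equation}

For the starting point we have $|\hth_J|_1\leq|\theta|_1$ and $L\kappa\leq\nu(1)\leq2^J\sigma$. Hence
$$
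Q(f_{\hth_J})-Q(f_\theta)\leq L\kappa|\hth_J-\theta|_1\leq\gamma e_J .
$$
Lemma \ref{det} gives $e_J\leq\varepsilon_J+\gamma e_J$. The sequence $\varepsilon_j$ is nondecreasing, so $e_J\leq\sum_{i\geq0}\gamma^i\varepsilon_{J+i}$. Iterating \eqref{rec}, we obtain
$$
e_0\leq\sum_{j=0}^\infty\gamma^j\varepsilon_j+\frac{\gamma}{1-2\gamma}\,\lambda2^{-n},
$$
which implies \eqref{main1}. Under the additional condition on $H$ we have $\gamma^j\rho_\theta(2^j\lambda)\leq2^{-j}\rho_\theta(\lambda)$, and \eqref{main2} follows.
\end{proof}

\end{document}
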